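\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Inf}{Inf}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}

\title{\bf Multipartite soft covering and convex split for\\ arbitrarily many parties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a multipartite convex split lemma, and hence a classical quantum soft covering lemma, in which a relative entropy takes the place of the number $k$ of parties. Let $D$ be the relative entropy of the given state with respect to the product state in which it is to be hidden. Suppose that every set of at most $L$ parties meets its max divergence condition with a factor $L\ge2$ per party to spare. Then the error in trace norm is at most $25\sqrt{D/L}$, for all $k$ and all Hilbert space dimensions. This is optimal up to the constant. The standard second moment bounds need $L$ to be linear in $k$ or exponential in $D$. Each set of parties may be smoothed separately, at the price of a weighted sum of the smoothing errors.

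With $L$ polynomial in $D$ and the inverse error, the result extends to every product of quantum channels of small maximal correlation, including multipartite decoupling. We also treat arbitrarily correlated classical inputs that meet the unsmoothed conditions for all sets. For them, suitably weighted codebooks achieve a fixed error with overhead $O((I+1)\log 2k)$, where $I$ is the Holevo information. Our main tool is a {\em method of continuous compression}, which reduces a covering problem with any number of parties to one with $O(D)$ active parties on average.
\end{abstract}

\section{Introduction}

The matrix Chernoff bound of Ahlswede and Winter \cite{AW02} tells us how many samples from an ensemble of quantum states are needed to reproduce its mean. Sen \cite{Sen25} showed that the Hilbert space dimension disappears from this problem when the error is measured in trace norm, even if the samples are contributed by several parties. One large parameter remains in those bounds, namely the number of parties. This paper identifies what should replace it.

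In {\em multipartite soft covering} there are $k$ parties with alphabets $X_i$ and distributions $q_i$. A tuple $x=(x_1,\ldots,x_k)$ produces a quantum state $\rho_x$ on a system $M$. Suppose for now that the $x_i$ are independent with laws $q_i$, and let $\rho^M$ be the mean of $\rho_x$. Party $i$ draws a codebook of $A_i$ independent samples from $q_i$. We would like the average of $\rho_x$ over the $A_1\cdots A_k$ resulting tuples to be close to $\rho^M$. The fully quantum version of this problem is {\em convex split} \cite{ADJ17,AJW18}. Both are basic tools for wiretap coding, measurement compression and channel simulation in networks.

The known sufficient conditions consist of one inequality for each set $S$ of parties. We write them as
\begin{equation}
\label{eq:intro}
\sum_{i\in S}\log A_i \;\ge\; D_\infty\Big(\rho^{X_SM}\,\Big\|\,\bigotimes_{i\in S}q_i\otimes\rho^M\Big)+|S|\log L ,
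\end{equation}
where $D_\infty$ is the max divergence. We call $L$ the {\em overhead}. It is the factor by which each codebook has to be enlarged in order to combine the separate conditions into one covering statement. How large must it be?

Anshu, Jain and Warsi \cite{AJW18} proved the first multipartite convex split lemma. Cheng, Gao and Berta \cite{CGB23}, and Colomer and Winter \cite{CW23} in the case of decoupling, introduced a telescoping decomposition. Sen \cite{Sen24} used it to obtain {\em fully smooth} lemmas, in which each $S$ has its own smoothing. These arguments add up one error term per set $S$, and the bounds of \cite{Sen24,Sen25} carry a factor $3^k$. Under Equation~\ref{eq:intro}, a careful second moment calculation gives squared error $(1+1/L)^k-1$, which needs $L\gg k$. Treating all parties together gives squared error $e^{D_\infty}/L$, where $D_\infty$ is now the divergence of the whole state.

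Our first result, Theorem~\ref{thm:split}, is a fully quantum convex split lemma. Let $D$ be the ordinary relative entropy of $\rho$ with respect to $q_1\otimes\cdots\otimes q_k\otimes\rho^M$. If $L\ge2$ and Equation~\ref{eq:intro} holds for the sets of size at most $L$, then
\[
\mbox{error}\;\le\;25\sqrt{D/L}.
\]
Thus covering can fail only for a local reason. If the error exceeds $\epsilon$, then some set of $O(1+D/\epsilon^2)$ parties is short of samples. For independent classical inputs $D$ is the Holevo information, which is at most $\log\dim M$ however many parties there are. The theorem is fully smooth, with an additive term that sums the smoothing errors. It improves on the second moment bound when $D\ll k$. For independent classical inputs it also yields a Chernoff style tail bound whose exponent does not involve $k$.

Our second result, Theorem~\ref{thm:general}, shows that this phenomenon is not special to sampling. Each party may apply an arbitrary quantum channel, with $1/A_i$ replaced by the square of its maximal correlation. An overhead polynomial in $D$ and the inverse error then suffices. Examples are decoupling by local random unitaries, local quantum expanders, and codebooks drawn along expander walks.

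When the inputs are strongly correlated, $D$ can be of order $k$ even though $M$ carries little information. Our third result, Theorem~\ref{thm:corr}, handles this case for classical inputs, assuming the unsmoothed conditions for all $S$. If the codeword tuples are suitably weighted, overhead $O(\epsilon^{-2}(I+1)\log 2k)$ gives error $\epsilon$, where $I$ is the Holevo information. The proof applies Theorem~\ref{thm:split} with every entry of an auxiliary codebook as a separate party, which is possible only because that theorem is free of $k$.

Theorem~\ref{thm:lower} gives lower bounds. The rate $\sqrt{D/L}$ is optimal. In Theorem~\ref{thm:corr}, each of the factors $I/\epsilon^2$ and $\log k$ is necessary, though we do not know whether their product is. The trace norm is essential too. There are ensembles for which $O(\log k)$ samples per party cover in trace norm, while the operator inequality of Ahlswede and Winter needs $\Omega(k)$.

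The classical relatives of our first two results are the sharp threshold theorems of Friedgut and Bourgain \cite{Fri99}, and the global hypercontractivity of Keevash, Lifshitz, Long and Minzer \cite{KLLM24}, sharpened by Keller, Lifshitz and Marcus \cite{KLM23}. They say that a function on a product space is well behaved unless a few coordinates boost it. For commuting states one can condition on $M$ and apply that theory, with $D_\infty$ in the role of $D$. No such conditioning is available for quantum $M$. The matrix hypercontractive inequality of \cite{BRW08} concerns uniform bits, whereas covering needs bounds that are uniform in the alphabets.

Our proof does not use hypercontractivity. We first show that a little randomness gives the state a purification in which $O(D)$ parties are excited on average. We then rotate each unexcited party into an empty register. The full rotation is essentially the compression unitary of Zhandry \cite{Zha19}. The new point is that, when it is performed continuously, the output moves at a speed that does not depend on $k$. A second moment bound over the excited parties finishes the proof. Low degree approximations to square roots of high entropy states were used earlier, in a different form, by Lee, Raghavendra and Steurer \cite{LRS15}.

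\section{Preliminaries}

Hilbert spaces are finite dimensional and logarithms are natural. We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the Schatten norms. For $S\subseteq[k]$, symbols such as $X_S$, $q_S$ and $\eta_S$ denote products or tensor products over $i\in S$. Superscripts denote marginals.

Throughout, $q_i$ is a full rank state on $X_i$, $\rho$ is a state on $X_{[k]}M$, and
\[
\sigma:=q_{[k]}\otimes\rho^M,\qquad D:=D(\rho\|\sigma).
\]
Given channels $\cE_i:X_i\to Y_i$, we put $\bar q_i:=\cE_i(q_i)$ and $\cE:=\cE_1\otimes\cdots\otimes\cE_k\otimes\id^M$. When taking inverses we restrict $M$ and $Y_i$ to the supports of $\rho^M$ and $\bar q_i$.

\begin{definition}[Divergences]
The relative entropy is $D(\alpha\|\beta):=\Tr[\alpha(\log\alpha-\log\beta)]$. For $\epsilon\ge0$, the smooth max divergence $D^\epsilon_\infty(\alpha\|\beta)$ is the least $\log\Lambda$ such that $\alpha'\le\Lambda\beta$ for some subnormalised state $\alpha'$ with $\|\alpha-\alpha'\|_1\le\epsilon$. We put $D_\infty:=D_\infty^0$.
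\end{definition}

Both divergences decrease under channels. If $D_\infty^\epsilon(\alpha\|\beta)\le\log\Lambda$, then $\alpha\le\Lambda\beta+\Delta$ for some $\Delta\ge0$ with $\Tr\Delta\le\epsilon$, namely the positive part of $\alpha-\alpha'$.

For a state $q$ and any operator $Z$, define the weighted norm $\|Z\|_{[q]}:=\|Zq^{-1/2}\|_2$. By the Cauchy-Schwarz inequality, $\|Z\|_1\le\|Z\|_{[q]}$.

\begin{definition}[Contracting channel]
The channel $\cE_i$ is {\em $\eta_i$-contracting} if $\|\cE_i(Z)\|_{[\bar q_i]}^2\le\eta_i\|Z\|_{[q_i]}^2$ for every traceless $Z$.
\end{definition}

The best $\eta_i$ is the square of a quantum maximal correlation \cite{Bei13}. Our main example is the {\em convex split channel}
\[
\cC_A^q(Z):=\frac1A\sum_{a=1}^A q^{\otimes(a-1)}\otimes Z\otimes q^{\otimes(A-a)} .
\]
For traceless $Z$ the $A$ summands are orthogonal in the weighted norm. So this channel is $(1/A)$-contracting.

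\begin{definition}[Overhead]
\label{def:overhead}
Let $L>0$ and $\xi\ge0$. The positive numbers $\eta_1,\ldots,\eta_k$ have {\em overhead $L$ for $\rho$ with smoothing error $\xi$} if all $\eta_i\le1/L$, and there are $\epsilon_S\ge0$ such that
\[
\sum_{i\in S}\log\eta_i^{-1}\ \ge\ D_\infty^{\epsilon_S}(\rho^{X_SM}\|q_S\otimes\rho^M)+|S|\log L
\quad\mbox{whenever } 1\le|S|\le L,
\]
and $\sum_{1\le|S|\le L}8^{|S|}\epsilon_S\le\xi$.
\end{definition}

For $\xi=0$ and $L\ge1$, the requirement $\eta_i\le1/L$ follows from the conditions on singletons.

We identify an operator $H$ on a system $X$ with the vector $\ket H:=\sum_{a,b}H_{ab}\ket a\ket b$ in $XX'$, where $X'$ is a copy of $X$. Its length is $\|H\|_2$, its marginal on $X$ is $HH^\dag$, and $\ket{fH}=f\ket H$ for $f$ acting on $X$. On $X_iX_i'$ we define
\[
\Omega_i:=\ket{q_i^{1/2}},\qquad P_i:=\ket{\Omega_i}\bra{\Omega_i},\qquad N_i:=1-P_i .
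\]
We define $\bar\Omega_i,\bar P_i,\bar N_i$ on $Y_iY_i'$ in the same way. To the channel $\cE_i$ we attach a linear map $\Gamma_i$. It and its adjoint are given by
\begin{equation}
\label{eq:Gamma}
\Gamma_i\ket{Zq_i^{-1/2}}=\ket{\cE_i(Z)\bar q_i^{-1/2}},\qquad
\Gamma_i^\dag\ket{f\bar q_i^{1/2}}=\ket{\cE_i^\dag(f)q_i^{1/2}} .
\end{equation}
Since $\Gamma_i\Omega_i=\bar\Omega_i$ and $\Gamma_i^\dag\bar\Omega_i=\Omega_i$, we have $\Gamma_iP_i=\bar P_i\Gamma_i$ and $\Gamma_iN_i=\bar N_i\Gamma_i$. The channel is $\eta_i$-contracting exactly when $\|\Gamma_iN_i\|_\infty^2\le\eta_i$.

Let $\cR_i(Z):=q_i\otimes\Tr_{X_i}Z$ be the channel that replaces $X_i$ by $q_i$. Every operator $Z$ on $X_{[k]}M$ is the sum of its {\em Hoeffding components}
\[
Z^{=S}:=\prod_{i\in S}(\id-\cR_i)\prod_{i\notin S}\cR_i\,(Z),\qquad S\subseteq[k].
\]
This is the telescoping decomposition of \cite{CGB23,CW23,Sen24}. Clearly $\|Z^{=S}\|_1\le2^{|S|}\|Z\|_1$. Under the map $Z\mapsto\ket{Z\sigma^{-1/2}}$, the channels $\cR_i$ and $\cE_i$ become $P_i$ and $\Gamma_i$. Orthogonality therefore gives the following.

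\begin{fact}
\label{fact:orth}
If each $\cE_i$ is $\eta_i$-contracting, then for every operator $Z$,
\[
\sum_S\|Z^{=S}\|_{[\sigma]}^2=\|Z\|_{[\sigma]}^2,\qquad
\|\cE(Z)\|_1^2\le\|\cE(Z)\|_{[\cE(\sigma)]}^2\le\sum_S\eta_S\|Z^{=S}\|_{[\sigma]}^2 .
\]
\end{fact}

\begin{definition}[Influence]
The {\em influence} of $\rho$ is $\Inf(\rho):=\sum_{i=1}^k\|N_i\ket{\rho^{1/2}}\|^2$.
\end{definition}

If a state $\tau$ has $q_i$ as a tensor factor, then $N_i\ket{\tau^{1/2}}=0$. Hence
\begin{equation}
\label{eq:inf}
\|N_i\ket{\rho^{1/2}}\|\le\|\rho^{1/2}-\tau^{1/2}\|_2 .
\end{equation}

Finally, we need the extremal property of the Chebyshev polynomials.

\begin{fact}
\label{fact:cheb}
Let $m\ge2$. A real polynomial of degree at most $m$ that is bounded in absolute value by $c$ on $[0,1-m^{-2}]$ is bounded in absolute value by $5c$ at $1$.
\end{fact}

Indeed, the extremal ratio is $\frac12(u^m+u^{-m})$ with $u=\frac{m+1}{m-1}$, and $u^m\le9$.

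\section{The method of continuous compression}
\label{sec:compress}

We first show that independent random choices make the square root of a state insensitive to most parties. This is where the relative entropy enters.

\begin{lemma}
\label{lem:select}
Let $R=(R_1,\ldots,R_k)$ have independent coordinates. Let $\omega_R$ be states with $D(\omega_R\|\tau)\le D$ for a fixed state $\tau$. Put $G:=\E[\omega_R]$ and $G_{i,r}:=\E[\omega_R\mid R_i=r]$. Then
\[
\sum_{i=1}^k\E_{R_i}\big\|G_{i,R_i}^{1/2}-G^{1/2}\big\|_2^2\le D .
\]
\end{lemma}
\begin{proof}
Let $Q$ be the system holding $\omega_R$. Independence and strong subadditivity give
\[
\sum_i\E\,D(G_{i,R_i}\|G)=\sum_iI(R_i:Q)\le I(R:Q)=\E\,D(\omega_R\|\tau)-D(G\|\tau)\le D .
\]
Now use the standard bound $D(\alpha\|\beta)\ge-2\log\Tr[\alpha^{1/2}\beta^{1/2}]\ge\|\alpha^{1/2}-\beta^{1/2}\|_2^2$.
\end{proof}

Next, we decompose the purification of $\rho$ according to the set $B$ of excited parties:
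\[
h:=\ket{\rho^{1/2}},\qquad h_B:=N_BP_{B^c}\,h,\qquad \mu(B):=\|h_B\|^2 .
\]
Then $\mu$ is a probability distribution, and $\sum_B\mu(B)|B|=\Inf(\rho)$. Let $F_B$ be the marginal of $h_B$ on $X_{[k]}M$. It is positive, has trace $\mu(B)$, and has $q_{B^c}$ as a tensor factor. The state
\[
F:=\sum_BF_B
\]
is thus a mixture of states in which only the parties in $B$ are active. Its marginal on $M$ is $\rho^M$. In general $F$ is far from $\rho$. The next lemma shows that contracting channels erase the difference.

\begin{lemma}[Continuous compression]
\label{lem:compress}
If each $\cE_i$ is $(1/L)$-contracting, then
\[
\|\cE(\rho)-\cE(F)\|_1\le\pi\sqrt{\Inf(\rho)/L}.
\]
\end{lemma}
\begin{proof}
Enlarge each space $X_iX_i'$ by a new orthogonal unit vector $\bot_i$, and extend $P_i$ and $N_i$ by zero. Let $\cD_i$ be the following channel from the enlarged space to $X_i$. It measures whether the register is in the state $\bot_i$. If so it outputs $q_i$, and otherwise it traces out $X_i'$. Let $\cD$ apply all the $\cD_i$ and trace out $M'$. Define
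\[
J_i:=\ket{\bot_i}\bra{\Omega_i}-\ket{\Omega_i}\bra{\bot_i},\qquad
h(\theta):=e^{\theta\sum_iJ_i}\,h,\qquad 0\le\theta\le\pi/2 .
\]
The channel $\cD$ maps $h(0)$ to $\rho$. The unitary $e^{\pi J_i/2}$ sends $\Omega_i$ to $\bot_i$ and fixes the range of $N_i$. So at $\theta=\pi/2$ the measurements in $\cD$ reveal $B$, and $\cD$ maps $h(\pi/2)$ to $F$.

Fix a Hermitian $\phi$ on $Y_{[k]}M$ with $\|\phi\|_\infty\le1$. Put $\Phi:=\cD^\dag(\cE^\dag(\phi))$ and $u(\theta):=\langle h(\theta),\Phi h(\theta)\rangle$. It suffices to prove that $|u'(\theta)|\le2\sqrt{\Inf(\rho)/L}$.

We have $\cD_i^\dag(f)=(f\otimes1)\oplus\Tr[q_if]$. Hence $\Phi$ commutes with $\ket{\bot_i}\bra{\bot_i}$, and
\begin{equation}
\label{eq:same}
\bra{\bot_i}\Phi\ket{\bot_i}=\bra{\Omega_i}\Phi\ket{\Omega_i}
\end{equation}
as operators on the other registers. These two blocks cancel in the commutator with $J_i$, which leaves
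\[
[\Phi,J_i]=-V_i-V_i^\dag,\qquad V_i:=N_i\,\Phi\,\ket{\Omega_i}\bra{\bot_i}.
\]
Since $N_i$ commutes with every $J_j$, the length of $N_ih(\theta)$ does not depend on $\theta$. Therefore
\begin{equation}
\label{eq:speed}
|u'(\theta)|\le2\sum_i|\langle N_ih(\theta),V_ih(\theta)\rangle|
\le2\sqrt{\Inf(\rho)}\,\Big(\sum_i\|V_ih(\theta)\|^2\Big)^{1/2}.
\end{equation}

We claim that $\sum_i\|V_iv\|^2\le\|v\|^2/L$ for every vector $v$. Decompose $v$ according to the set $U$ of registers that are in the state $\bot$. The operator $V_i$ kills the components with $i\notin U$, and changes $U$ to $U\setminus\{i\}$ in the others. For fixed $i$, different components thus have orthogonal images. So we may assume that $v=\bot_U\otimes w$, where no register of $w$ is in the state $\bot$.

For $i\in U$, Equation~\ref{eq:same} applied to the registers in $U\setminus\{i\}$ gives
\[
\|V_iv\|=\big\|N_iP_{U\setminus\{i\}}\,\cE^\dag(\phi)\,(\Omega_U\otimes w)\big\| .
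\]
Let $\psi:=\cE_{U^c}^\dag(\phi)$, an operator on $Y_UX_{U^c}M$ of norm at most $1$. Let $y:=\psi\,(\bar\Omega_U\otimes w)$, so that $\|y\|\le\|v\|$. Then
\[
\cE^\dag(\phi)\,(\Omega_U\otimes w)=\cE_U^\dag(\psi)\,(\Omega_U\otimes w)=\Gamma_U^\dag\,y .
\]
The last equality follows from Equation~\ref{eq:Gamma} when $\psi$ is a tensor product, and by linearity in general. Consequently,
\[
\|V_iv\|^2=\big\|\Gamma_U^\dag\,\bar N_i\bar P_{U\setminus\{i\}}\,y\big\|^2\le L^{-1}\big\|\bar N_i\bar P_{U\setminus\{i\}}\,y\big\|^2 .
\]
The projections $\bar N_i\bar P_{U\setminus\{i\}}$, $i\in U$, are mutually orthogonal. Summing over $i$ proves the claim, and Equation~\ref{eq:speed} completes the proof.
\end{proof}

The divergence conditions have not been used so far. We now show that $F$ inherits them, and apply the second moment method to its active parties.

\begin{proposition}
\label{prop:core}
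Let each $\cE_i$ be $\eta_i$-contracting. If $\eta_1,\ldots,\eta_k$ have overhead $L$ for $\rho$ with smoothing error $\xi$, then
\[
\|\cE(\rho)-\cE(\sigma)\|_1\le10\sqrt{\Inf(\rho)/L}+\xi .
\]
\end{proposition}
\begin{proof}
Put $\beta:=\Inf(\rho)/L$. We may assume that $\beta\le1/25$, since the left side is at most $2$. Define
\[
F_-:=\sum_{|B|\le L/4}F_B,\qquad
K_S:=\sum_{B\supseteq S,\ |B|\le L/4}F_B^{X_SM}.
\]
Markov's inequality gives $\|F-F_-\|_1\le4\beta$. Since $F^{=\emptyset}=\sigma$, it follows that $\|F_-^{=\emptyset}-\sigma\|_1\le4\beta$. Moreover $F_B^{=S}=0$ unless $S\subseteq B$, so $F_-^{=S}=(K_S\otimes q_{S^c})^{=S}$. Together with Lemma~\ref{lem:compress}, this yields
\begin{equation}
\label{eq:three}
\|\cE(\rho)-\cE(\sigma)\|_1\le\pi\sqrt\beta+8\beta+
\Big\|\cE\Big(\sum_{1\le|S|\le L/4}(K_S\otimes q_{S^c})^{=S}\Big)\Big\|_1 .
\end{equation}

Fix $S$ with $1\le|S|\le L/4$. Without the restriction on $|B|$, the sum defining $K_S$ would be the marginal of $N_Sh$ on $X_SM$. This is because the projections outside $S$ act on systems that are traced out. From $N_Sh=\sum_{T\subseteq S}(-1)^{|T|}P_Th$ we get
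\[
N_S\ket h\bra hN_S\le2^{|S|}\sum_{T\subseteq S}P_T\ket h\bra hP_T .
\]
The marginal of $P_Th$ on $X_SM$ is at most $q_T\otimes\rho^{X_{S\setminus T}M}=\cR_T(\rho^{X_SM})$. Each $\cR_T$ is a channel that fixes $\sigma^{X_SM}$. So Definition~\ref{def:overhead} implies
\[
K_S\le\alpha+\Delta,\qquad \alpha:=\eta_S^{-1}(4/L)^{|S|}\sigma^{X_SM},\qquad \Delta\ge0,\quad\Tr\Delta\le4^{|S|}\epsilon_S .
\]
We may also assume that $\Tr\Delta\le\Tr K_S$, by replacing $\Delta$ with $K_S$ otherwise.

We split $K_S$ in the spirit of \cite{DR09}. Put
\[
a:=\alpha(\alpha+\Delta)^{-1}K_S^{1/2},\qquad b:=\Delta(\alpha+\Delta)^{-1}K_S^{1/2},\qquad Z_S:=(a+2b)a^\dag .
\]
Then $a+b=K_S^{1/2}$. Also $aa^\dag\le\alpha(\alpha+\Delta)^{-1}\alpha\le\alpha$, and similarly $bb^\dag\le\Delta$. Expanding $(a+b)(a+b)^\dag$ gives
\[
K_S=\tfrac12(Z_S+Z_S^\dag)+bb^\dag .
\]
The terms $bb^\dag$ contribute at most $\sum_S2^{|S|}4^{|S|}\epsilon_S\le\xi$ to Equation~\ref{eq:three}.

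For the other terms, note that $\|a+2b\|_2\le\|K_S^{1/2}\|_2+\|b\|_2\le2\sqrt{\Tr K_S}$. Hence
\[
\|Z_S\otimes q_{S^c}\|_{[\sigma]}^2
\le\|a+2b\|_2^2\,\big\|a^\dag(\sigma^{X_SM})^{-1/2}\big\|_\infty^2
\le4\,\eta_S^{-1}(4/L)^{|S|}\Tr K_S .
\]
By Fact~\ref{fact:orth},
\begin{align*}
\Big\|\cE\Big(\sum_{1\le|S|\le L/4}(Z_S\otimes q_{S^c})^{=S}\Big)\Big\|_1^2
&\le4\sum_{S\ne\emptyset}(4/L)^{|S|}\Tr K_S\\
&=4\sum_{|B|\le L/4}\mu(B)\big((1+4/L)^{|B|}-1\big)\ \le\ 16(e-1)\beta .
\end{align*}
The last step uses $e^y-1\le(e-1)y$ on $[0,1]$. Taking the Hermitian part does not increase the trace norm. The right side of Equation~\ref{eq:three} is therefore at most $(\pi+\frac85+4\sqrt{e-1})\sqrt\beta+\xi\le10\sqrt\beta+\xi$.
\end{proof}

\section{Fully smooth convex split for arbitrarily many parties}

We are ready to prove our first result.

\begin{theorem}
\label{thm:split}
Let $\rho$ be any state on $X_{[k]}M$, let $A_1,\ldots,A_k$ be positive integers, and let $\cC:=\bigotimes_i\cC_{A_i}^{q_i}\otimes\id^M$. Suppose that $1/A_1,\ldots,1/A_k$ have overhead $L\ge2$ for $\rho$ with smoothing error $\xi$. Then
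\[
\Big\|\cC(\rho)-\bigotimes_{i=1}^kq_i^{\otimes A_i}\otimes\rho^M\Big\|_1\le25\sqrt{D/L}+\xi .
\]
\end{theorem}
\begin{proof}
We first give each party two registers. For uniform $R\in\{1,2\}^k$, let $\omega_R$ have $\rho$ in the registers $(i,R_i)$ and $M$, and $q_i$ in the other register of party $i$. Then
\[
G:=\E[\omega_R]=\Big(\bigotimes_i\cC_2^{q_i}\otimes\id^M\Big)(\rho),\qquad
D\Big(\omega_R\,\Big\|\,\bigotimes_iq_i^{\otimes2}\otimes\rho^M\Big)=D .
\]
Regard $G$ as a $k$ party state with reference states $q_i^{\otimes2}$. The projection $N_i$ of a pair of registers is at most the sum of the projections of its two members. The state $G_{i,r}$ has the tensor factor $q_i$ in register $(i,3-r)$. So Equation~\ref{eq:inf} and Lemma~\ref{lem:select} give
\[
\Inf(G)\le\sum_i\sum_{r=1}^2\big\|G_{i,r}^{1/2}-G^{1/2}\big\|_2^2\le2D .
\]

Let $A_i':=\lfloor A_i/2\rfloor$. As $A_i\ge L\ge2$, we have $A_i'\ge A_i/3$. By data processing, the numbers $1/A_i'$ have overhead $L/3$ for $G$ with smoothing error $\xi$. Apply Proposition~\ref{prop:core} to $G$ and the channels $\cC_{A_i'}^{q_i\otimes q_i}$. Since $\cC_{A'}^{q\otimes q}\circ\cC_2^q=\cC_{2A'}^q$, the error with $2A_i'$ registers for party $i$ is at most $10\sqrt{6D/L}+\xi$. If $A_i$ is odd, append one more copy of $q_i$ and permute the registers of party $i$ uniformly. This produces $\cC(\rho)$ and does not increase the error.
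\end{proof}

To obtain soft covering, let the $X_i$ be classical and let $\rho=\sum_xp(x)\ket x\bra x\otimes\rho_x$ with normalised states $\rho_x$. A {\em codebook} $C$ consists of $A_i$ samples from $q_i$ for each $i$, all independent. An index vector $a\in[A_1]\times\cdots\times[A_k]$ selects a {\em tuple} $C(a)$. The state $\cC(\rho)$ is block diagonal with one block for each codebook. The left side of Theorem~\ref{thm:split} then equals
\[
\E_C\|\bar\rho_C-\rho^M\|_1,\qquad
\bar\rho_C:=\frac1{A_1\cdots A_k}\sum_a\frac{p(C(a))}{q_{[k]}(C(a))}\,\rho_{C(a)} .
\]
This is the covering error studied in \cite{Sen24,Sen25}. For independent inputs, Hoeffding's blocking argument \cite{Hoe63} turns it into a tail bound.

\begin{corollary}
\label{cor:tail}
In the setting of Theorem~\ref{thm:split}, let the $X_i$ be classical and $p=q_{[k]}$, so that $D=I(X_{[k]}:M)$. Let $s$ be a positive integer and let $C$ have $sA_i$ samples for party $i$. Then for every $\delta>0$,
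\[
\Pr_C\Big[\|\bar\rho_C-\rho^M\|_1>25\sqrt{D/L}+\xi+\delta\Big]\le e^{-s\delta^2/2}.
\]
\end{corollary}
\begin{proof}
Split the samples of each party into $s$ equal groups indexed by $\mathbb Z_s$. For $u\in\mathbb Z_s^k$, let $f_u\in[0,2]$ be the error of the codebook in which party $i$ uses group $u_i$. By convexity, the error of $C$ is at most the average over $u$ of
\[
g_u:=\frac1s\sum_{j\in\mathbb Z_s}f_{u+(j,\ldots,j)} .
\]
The $s$ summands are independent, and each has mean at most $\gamma:=25\sqrt{D/L}+\xi$. Hoeffding's lemma gives $\E\,e^{\theta(g_u-\gamma)}\le e^{\theta^2/(2s)}$ for $\theta>0$. By Jensen's inequality, the same holds for the average of the $g_u$. Now apply Markov's inequality with $\theta=s\delta$.
\end{proof}

In particular, suppose that $t$ non-interacting eavesdroppers each satisfy the hypothesis. With $s=\lceil2\delta^{-2}\log2t\rceil$, at least half of the codebooks meet the bound for all of them at once.

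\section{Arbitrary local channels}

The proof of Theorem~\ref{thm:split} used the fact that convex split can be performed in two stages. A general channel need not factor in this way. We therefore add noise before the channel, and remove it afterwards by polynomial extrapolation.

\begin{theorem}
\label{thm:general}
Let $\rho$ be any state on $X_{[k]}M$, and let each $\cE_i$ be an $\eta_i$-contracting quantum channel. Suppose that $\eta_1,\ldots,\eta_k$ have overhead $L\ge3$ for $\rho$ with smoothing error $\xi$. Let $0<\epsilon<1$, and let $m\ge2$ be an integer with $m\ge D_\infty^\epsilon(\rho\|\sigma)+2\log\epsilon^{-1}$. Then
\[
\|\cE(\rho)-\cE(\sigma)\|_1\le50\,m\sqrt{D/L}+5\xi+12\epsilon .
\]
\end{theorem}

By the substate theorem \cite{JRS09}, one can always take $m=O((D+1)/\epsilon^2)$. So when $\xi\le\epsilon$, an overhead polynomial in $D$ and $1/\epsilon$ gives error $O(\epsilon)$.

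\begin{proof}
For $0\le t\le1$, let $\cT_t:=\prod_i(t\,\id+(1-t)\cR_i)$. This channel replaces each party independently with probability $1-t$. It satisfies $\cT_t(Z)=\sum_St^{|S|}Z^{=S}$.

Apply Lemma~\ref{lem:select} with $R_i$ recording whether party $i$ is replaced. With Equation~\ref{eq:inf}, we get $(1-t)\Inf(\cT_t(\rho))\le D$. The overhead condition passes to $\cT_t(\rho)$ by data processing. Fix a Hermitian $\phi$ with $\|\phi\|_\infty\le1$, and put $g(t):=\Tr[\phi\,\cE(\cT_t(\rho)-\sigma)]$. Proposition~\ref{prop:core} gives
\[
|g(t)|\le\zeta:=10\,m\sqrt{D/L}+\xi\qquad\mbox{for }0\le t\le1-m^{-2}.
\]

Choose a subnormalised $\tau$ with $\|\tau-\rho\|_1\le\epsilon$ and $\tau\le\epsilon^2e^m\sigma$. Then $\|\tau\|_{[\sigma]}^2=\Tr[\tau\sigma^{-1}\tau]\le\epsilon^2e^m$. By Fact~\ref{fact:orth},
\[
\Big\|\cE\Big(\sum_{|S|>m}t^{|S|}\tau^{=S}\Big)\Big\|_1^2\le L^{-m}\epsilon^2e^m\le\epsilon^2 .
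\]
So on all of $[0,1]$, the function $g$ is within $2\epsilon$ of the real polynomial
\[
t\mapsto\sum_{|S|\le m}t^{|S|}\Tr[\phi\,\cE(\tau^{=S})]-\Tr[\phi\,\cE(\sigma)] .
\]
Fact~\ref{fact:cheb} now gives $|g(1)|\le5(\zeta+2\epsilon)+2\epsilon$. Maximising over $\phi$ proves the theorem.
\end{proof}

Here are three examples, each with $q_i$ maximally mixed.
\begin{itemize}
\item {\em Decoupling.} Party $i$ has dimension $ab$. It applies a publicly known random unitary from a $2$-design and discards a subsystem of dimension $b$. Then $\eta_i=(a^2-1)/(a^2b^2-1)\le b^{-2}$.
\item {\em Quantum expanders.} Party $i$ applies a unital channel whose second singular value is $\lambda$. Then $\eta_i=\lambda^2$.
\item {\em Expander walks.} The symbol of party $i$ is a vertex of a regular undirected graph with absolute second eigenvalue $\lambda<1$. The channel outputs a stationary walk of $A$ vertices, conditioned to visit that vertex at a uniformly chosen time. The usual variance bound for walks gives $\eta_i\le\frac{1+\lambda}{(1-\lambda)A}$.
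\end{itemize}

\section{Soft covering with correlated inputs}

For classical inputs, $D=I(X_{[k]}:M)+D(p\|q_{[k]})$. We now remove the second term by choosing better weights for the tuples of the codebook.

\begin{theorem}
\label{thm:corr}
Let $\rho=\sum_xp(x)\ket x\bra x\otimes\rho_x$ with $p$ arbitrary, and let $I:=I(X_{[k]}:M)$. Suppose that $\lambda_1,\ldots,\lambda_k\ge1$ satisfy
\begin{equation}
\label{eq:spread}
\rho^{X_SM}\le\lambda_S\;q_S\otimes\rho^M\qquad\mbox{for every }S\subseteq[k].
\end{equation}
Let $L\ge2$ be an integer, let $r:=\lceil\log_2k\rceil$, and let $A_i\ge21\lambda_iL(r+1)$. Then one can assign to each codebook $C$ a probability distribution $w_C$ on its tuples such that
\[
\E_C\Big\|\sum_xw_C(x)\rho_x-\rho^M\Big\|_1\le50\sqrt{(I+1)/L}.
\]
The distributions $w_C$ do not depend on the states $\rho_x$.
\end{theorem}

If $\rho_x$ merely records whether $p(x)>0$, then $I=0$, and the theorem says that a typical codebook contains a tuple in the support of $p$. This is the $k$-partite spread lemma of \cite{ALWZ21,FKNP21}. The first step of our proof is classical. It adapts the planting and resampling proof of that lemma by Mossel, Niles-Weed, Sun and Zadik \cite{MNSZ22}; see also \cite{Rao20}.

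A {\em partial tuple} is a set of pairs $(i,y)$ with $y\in X_i$ and distinct $i$. A random partial tuple $T$ is {\em spread} if $\Pr[T\supseteq t]\le\prod_{(i,y)\in t}\lambda_iq_i(y)$ for every partial tuple $t$. A {\em block} has $b_i:=\lceil6\lambda_i\rceil$ entries for party $i$. Let $\nu$ be the law of a block of independent samples from the $q_i$.

To {\em plant} $T$, draw a block from $\nu$ and independent uniform positions $a_i\in[b_i]$. For each $(i,y)\in T$, overwrite entry $(i,a_i)$ by $y$. Let $Z$ be the resulting block, and let $\Theta$ be the set of planted triples $(i,a_i,y)$.

\begin{lemma}
\label{lem:round}
Plant a spread $T$. Using only $Z$ and fresh randomness, draw $\Theta'$ from the conditional law of $\Theta$ given $Z$. Let $W$ be $Z$ with the entries in $\Theta'$ replaced by fresh samples. Let $T^+\subseteq T$ be the partial tuple underlying $\Theta\cap\Theta'$. Then:
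\begin{enumerate}
\item $W$ has law $\nu$, and $T^+$ is spread conditionally on $W$;
\item the planted symbols of $T\setminus T^+$ survive in $W$;
\item $\E|T^+|+D(Z\|\nu)\le\frac12\E|T|$.
\end{enumerate}
\end{lemma}
\begin{proof}
The pairs $(Z,\Theta')$ and $(Z,\Theta)$ have the same law. Refreshing the planted entries gives a block of law $\nu$ that is independent of what was planted. So $W$ has law $\nu$ and is independent of $\Theta'$. The partial tuple underlying $\Theta'$ is spread and contains $T^+$, which proves (1). If $\Theta$ and $\Theta'$ use the same entry, they carry the same symbol there. This proves (2).

For a set $\theta$ of triples, put $q(\theta):=\prod_{(i,a,y)\in\theta}q_i(y)$. Write $\theta\subseteq z$ if the block $z$ agrees with $\theta$, and let $\ell(z):=\Pr[Z=z]/\nu(z)$. By Bayes' rule,
\[
\ell(z)\Pr[\Theta'=\theta'\mid Z=z]=\Pr[\Theta=\theta']\,\mathbf 1[\theta'\subseteq z]/q(\theta').
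\]
Also $\Pr[\theta'\subseteq Z\mid\Theta=\theta]\le q(\theta'\setminus\theta)$. Therefore
\[
\E\big[\ell(Z)e^{|T^+|}\,\big|\,\Theta=\theta\big]
\le\sum_{\theta'}\Pr[\Theta=\theta']\frac{e^{|\theta\cap\theta'|}}{q(\theta\cap\theta')}
\le\sum_{\kappa\subseteq\theta}e^{|\kappa|}\frac{\Pr[\Theta\supseteq\kappa]}{q(\kappa)}
\le\Big(1+\frac e6\Big)^{|\theta|}.
\]
The last step uses spreadness and $\lambda_i/b_i\le1/6$. Take logarithms, apply Jensen's inequality and average over $\theta$. Since $\E\log\ell(Z)=D(Z\|\nu)$ and $e/6<1/2$, this proves (3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:corr}]
Draw $x$ from $p$ and let $T_0:=\{(i,x_i):i\in[k]\}$. Tracing out $M$ in Equation~\ref{eq:spread} shows that $T_0$ is spread. For $s=1,\ldots,r$, apply Lemma~\ref{lem:round} to $T_{s-1}$ under its conditional law given $W_1,\ldots,W_{s-1}$. This produces $W_s$ and $T_s$, and $\E|T_r|\le k2^{-r}\le1$. Finally, let $W_{r+1}$ be the block obtained by planting $T_r$.

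The list $W:=(W_1,\ldots,W_{r+1})$ is generated from $x$ by a classical channel. Each $x_i$ occurs among the entries of party $i$. The first $r$ blocks are independent with law $\nu$. Part (3) of the lemma, applied to the last planting, and the chain rule give $D(W\|\nu^{\otimes(r+1)})\le1$. The joint state $\omega$ of $W$ and $M$ thus satisfies
\begin{equation}
\label{eq:smallD}
D(\omega\|\nu^{\otimes(r+1)}\otimes\rho^M)=I(W:M)+D(W\|\nu^{\otimes(r+1)})\le I+1 .
\end{equation}

We now regard every entry $e=(s,i,a)$ of $W$ as a separate party. Write $i(e):=i$ and $q_e:=q_i$. We claim that for every set $E$ of entries,
\begin{equation}
\label{eq:entries}
\omega^{W_EM}\le3^{|E|}\,q_E\otimes\rho^M .
\end{equation}
Draw in advance all the planting positions $a_{s,i}$, together with an initial sample and a replacement sample for each entry. These are mutually independent and independent of $x$. The final value of $e=(s,i,a)$ is one of its two samples or the planted symbol $x_i$. The latter requires $a_{s,i}=a$. It happens for at most one entry of each party, since a symbol that survives is never planted again. A union bound gives
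\[
\Pr[W_E=z_E\mid x]\le\sum_{E'}\ \prod_{e\in E'}\frac{\mathbf 1[x_{i(e)}=z_e]}{b_{i(e)}}\prod_{e\in E\setminus E'}2q_e(z_e),
\]
where $E'$ ranges over the subsets of $E$ whose entries belong to distinct parties. Multiply by $p(x)\rho_x$, sum over $x$, and use Equation~\ref{eq:spread}. The result is at most $(2+\frac16)^{|E|}q_E(z_E)\rho^M$, which proves the claim.

Now hide each entry among $3L-1$ fresh samples by the convex split channel. Party $i$ then has $3L(r+1)b_i\le A_i$ symbols. Append fresh samples to reach $A_i$, and call the resulting codebook $C$. Let $\tau$ be its law, and let $\tau_0$ be the law of a codebook of independent samples. Let $w_c$ be the conditional law of $x$ given $C=c$, which is supported on the tuples of $c$. If $\tau(c)=0$, let $w_c$ be any distribution on those tuples. Nothing in this construction depends on the states $\rho_x$.

Put $\tilde\rho_c:=\sum_xw_c(x)\rho_x$. By Equations~\ref{eq:smallD} and~\ref{eq:entries}, Theorem~\ref{thm:split} applies to $\omega$ with overhead $L$ and $\xi=0$. It gives
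\[
\sum_c\|\tau(c)\tilde\rho_c-\tau_0(c)\rho^M\|_1\le\gamma:=25\sqrt{(I+1)/L}.
\]
Taking traces shows that $\|\tau-\tau_0\|_1\le\gamma$. By the triangle inequality, $\sum_c\tau_0(c)\|\tilde\rho_c-\rho^M\|_1\le2\gamma$.
\end{proof}

\section{Lower bounds}

In this section every party has $A$ samples. A {\em mixture} is any convex combination of the states $\rho_x$ over the tuples of the codebook. Its weights may depend on both the codebook and the ensemble.

\begin{theorem}
\label{thm:lower}
Let $A\ge1$ and $1\le n\le k$ be integers. Each of the following holds for some classical quantum state with $\rho^{X_SM}\le2^{|S|}q_S\otimes\rho^M$ for all $S$.
\begin{enumerate}
\item We have $p=q_{[k]}$ and $D=I=n\log2$, and every choice of mixtures has expected error at least $\frac15\min\{1,\sqrt{n/A}\}$.
\item We have $I=0$, and if $A\le\log_2k$ then every choice of mixtures has expected error greater than $1$.
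\item We have $p=q_{[k]}$ and $D=\log k$, and with probability at least $\frac12$ no mixture is bounded above by $\kappa\rho^M$ with $\kappa<k/A$.
\end{enumerate}
\end{theorem}
\begin{proof}
In (1) and (3), let $q_i$ be uniform on the functions $j\mapsto\pm(-1)^{u\cdot j}$ on $\mathbb F_2^N$. We call $u\in\mathbb F_2^N$ the frequency of the function. For large $N$, with probability at least $\frac12$ the $A$ frequencies of each party are linearly independent. Fix such a codebook, with samples $x_{i,a}$.

(1) Let $M=(j_i,y_i)_{i\le n}$ be classical, where the $j_i$ are independent and uniform and $y_i=x_i(j_i)$. Then $\rho^M$ is uniform and $I=n\log2$. Fixing $x_S$ raises the probability of any value of $M$ by a factor of at most $2^{|S|}$. Consider
\[
\Sigma:=\sum_{i\le n}\sum_{a\le A}y_i\,x_{i,a}(j_i).
\]
Under $\rho^M$ this is a sum of $nA$ independent signs. Under $\rho_x$, for any tuple $x$ of the codebook, it is $n$ plus a sum of $n(A-1)$ independent signs. Let $\theta:=(n\max\{n,A\})^{-1/2}$. The mean of $\sin(\theta\Sigma)$ is $0$ under $\rho^M$. Under every mixture it is
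\[
\sin(n\theta)(\cos\theta)^{n(A-1)}\ge\tfrac45\,n\theta\,\big(1-\tfrac12nA\theta^2\big)\ge\tfrac25\min\{1,\sqrt{n/A}\}.
\]

(2) Let $q_i$ be uniform on $\{0,1\}$, let $p$ be the point mass at $1^k$, and let $M$ record whether $x=1^k$. With probability $1-(1-2^{-A})^k\ge1-1/e$, the codebook does not contain $1^k$. The error is then $2$.

(3) Let $M$ consist of a uniform classical $j\in\mathbb F_2^N$ and the vector $\psi_{x,j}:=k^{-1/2}\sum_ix_i(j)\ket i$. Then $\rho^M$ is maximally mixed and $D=\log k$. For nonempty $S$, the mean of $\rho_x$ given $x_S$ is at most $|S|\rho^M$. Put
\[
v_j:=\sum_{i,a}x_{i,a}(j)\ket i,\qquad O:=\sum_j\ket j\bra j\otimes\ket{v_j}\bra{v_j}.
\]
Orthogonality of characters gives $\Tr[O\rho^M]=A$. It also gives $\E_j\langle v_j,\psi_{x,j}\rangle=\sqrt k$ for every tuple $x$ of the codebook. So $\Tr[O\rho_x]\ge k$, and a mixture bounded by $\kappa\rho^M$ has $\kappa A\ge k$.
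\end{proof}

With $A=2L$, part (1) matches Theorem~\ref{thm:split} up to the constant. In part (3), Theorem~\ref{thm:split} gives trace norm error $\epsilon$ with $A=O(\epsilon^{-2}\log k)$.

Two features of Definition~\ref{def:overhead} are also needed. Let the $x_i$ be independent and uniform on $[k]$, and let $M=(j,x_j)$ for a uniform $j\in[k]$. Then $D=\log k$. Every mixture is supported on at most $kA$ of the $k^2$ values of $M$, so its error is at least $2(1-A/k)$. Yet the R\'enyi $2$-divergence of each set $S$ is at most $|S|\log2$. Its max divergence is at most $0$ after smoothing by $\epsilon_S=|S|/k$. Take $A=2L$ with $\log k\ll L\ll k$. We see that Theorem~\ref{thm:split} fails if $D_\infty$ is replaced by the $2$-divergence used in \cite{Sen24}, or if $\xi$ is replaced by the largest $\epsilon_S$.

\section{Conclusion}

Once every small set of parties meets its max divergence condition, the overhead needed for multipartite convex split is controlled by a relative entropy, with no dependence on the number of parties or on any dimension. The same is true, with a polynomial loss, for all products of contracting channels. For correlated classical inputs under the unsmoothed conditions, the Holevo information and a factor $\log k$ suffice.

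Three questions remain open. The first is whether Theorem~\ref{thm:general} holds with error $O(\sqrt{D/L}+\xi)$. The second is whether the overhead in Theorem~\ref{thm:corr} can be reduced to $O(\log(k/\epsilon)+I/\epsilon^2)$. The third is whether Theorem~\ref{thm:corr} has a fully smooth or a fully quantum version. Its resampling step reads the codebook, and so does not extend to quantum inputs.

\end{document}
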